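# Sharp Error Bounds for Finite-Buffer Approximation of Queueing Networks with Constrained Average Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error made when a constrained average-cost control problem for a Markovian queueing network is replaced by one with buffers of size $n$. The network has finitely many actions and may idle. Its holding costs are nondecreasing and of polynomial growth, and the objective penalizes every queue. Assuming that the network is subcritical and that the Slater condition holds, we bound the error above and below by exponentials in $n$, with explicit dependence on the load. No drift condition is imposed on the class of policies or on the optimal ones.

The bounds match in heavy traffic when the arrival vector tends along a ray to a maximal point of the capacity region and the Slater condition holds uniformly. The relative error at load $\rho$ is then $e^{-\Theta((1-\rho)n)}$, up to constant factors. We also obtain exactly feasible $\varepsilon$-optimal policies from linear programs whose size, for a fixed problem, is polynomial in $\log(1/\varepsilon)$. The main tool is a gradient estimate for the optimal relative value function.

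**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; queueing networks; heavy traffic

**2020 Mathematics Subject Classification** 90C40; 60K25; 60J27

## 1 Introduction

Queueing and communication networks are a principal source of continuous-time Markov decision processes (CTMDP) with denumerable states. To solve such a model numerically, one bounds the buffers and solves the resulting finite model. One therefore needs to know how large the buffers must be, and how to turn the solution into a policy for the original network.

For discrete time, Altman [1, 2] and Saldi [15] approximate constrained average problems under stability conditions imposed on all stationary policies. Sennott's approximating sequences [16] allow unstable policies and give convergence without a general rate. Kuntz et al. [10] obtain convergent linear programming bounds from a moment estimate. Lu and Chen [12] bound the truncation error among the policies that obey a prescribed drift inequality.

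The closest result we know is that of Liu, Xie and Modiano [11]. They prove an exponential error bound for unconstrained networks. However, they assume that the *optimal* policies of the truncated models satisfy a Lyapunov condition uniformly in the buffer size [11, Assumption 2]. These policies are unknown, and the dependence on the load is not determined.

For continuous time, convergence of controlled models is treated in [13] and, with constraints and discounting, in [6]. Our starting point is the work of Zhang and Xiong [18] on constrained average criteria. They bound the Lagrange multipliers, and then estimate the error in the optimal value by the largest error over all stationary policies. This requires a drift condition for all actions. For the networks considered here that largest error is infinite, and forbidding idleness does not help, since a subcritical network can be unstable under a nonidling policy [14].

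In this paper we determine the error for a general class of networks with scheduling, routing, admission and service-rate control. The model has three features:

1. Transitions move one job at a time, there are finitely many actions, and idling is allowed.
2. Holding costs are nondecreasing and grow at most like $|x|^m$. The objective has exactly this growth.
3. The only stability assumption is that the capacity slack $\delta$ is positive.

Under the Slater condition, Theorem 4.1 shows that the optimal values satisfy
$$
C^{-1}\sigma^{-m}e^{-C\sigma n}\le J_\infty^*-J_n^*\le C\Lambda\delta^{-m}e^{-\eta n/C},
\qquad \eta=\frac{\delta}{\Lambda^{m+2}}\Big(\frac\delta\sigma\Big)^{m+1}.
$$
Here $\Lambda$ bounds the multipliers, $\sigma\ge\delta$ is a second measure of slack, and $C$ is uniform in the load.

Suppose the arrival vector is $\rho\lambda^*$, where $\lambda^*$ is a maximal point of the capacity region, and that $\Lambda$ stays bounded. Then $\delta$, $\sigma$ and $\eta$ all have order $1-\rho$. Buffers of order $(1-\rho)^{-1}\log(1/\varepsilon)$ are thus necessary and sufficient for a small relative error $\varepsilon$, just as for the M/M/1 queue (Theorem 4.2). This holds for any number of bottlenecks and needs no knowledge of the optimal policy. Our transition rates are bounded, so these results do not contain those of [18].

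The proof has two main steps. First, we show that one extra job can be removed from an optimally controlled network by using only capacity that the optimal policy leaves unused. This bounds the gradient of the relative value function. Second, we flatten that function outside a finite set while nearly preserving the optimality inequality. The flattened function is a dual certificate for the finite model.

Several ingredients are classical: coupling with fictitious jobs, vanishing discounts [16], value functions as Lyapunov functions [4], exponential transforms of Lyapunov functions [3, 7], workload vectors [8], and the back-pressure action [17]. The multiplier bound is the one used in [18].

Section 2 describes the models. Section 3 proves the gradient estimate and constructs the certificate. Section 4 gives the results on values and policies.

## 2 The Models

**Notation** Let $\mathbb N=\{1,2,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. For $x\in\mathbb R^K$, let $|x|=\sum_k|x_k|$, and let $\|x\|$ be the Euclidean norm. Inequalities and positive parts $x^+$ are componentwise. The unit vectors are $e_1,\dots,e_K$, their convex hull is $\Delta$, and $e_0=0$. A vector of ones is written $\mathbf 1$.

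There are $K$ job classes, and $S_\infty=\mathbb Z_+^K$. Jobs of class $l$ arrive exogenously at rate $\lambda_l\ge0$. The action set $A$ is finite. Under $a\in A$, a job moves from class $k$ to class $l$ at rate $\mu_{kl}(a)$, where $0\le k,l\le K$, $k\ne l$, and class $0$ is the outside. For the move $z=e_l-e_k$ we write $\mu_z(a)=\mu_{kl}(a)$. The available actions are
$$
A(x)=\{a:\ \mu_{kl}(a)=0\text{ whenever }k\ge1\text{ and }x_k=0\},
$$
so that $A(x)\subseteq A(y)$ for $x\le y$. The generator is
$$
Q^aF(x)=\sum_l\lambda_l[F(x+e_l)-F(x)]+\sum_z\mu_z(a)[F(x+z)-F(x)].
$$
Put $\beta(a)=\sum_z\mu_z(a)z$ and $b(a)=\lambda+\beta(a)$. These functions and $\mu_z$ are extended linearly to probability vectors $u$ on $A$. The *slack* is
$$
\delta=\max_u\min_l\,(-b_l(u)).
$$
The cost rates are $c^j(x,a)=f^j(x)+r^j(a)$ for $0\le j\le p$.

**Assumption 2.1** There are constants $M\ge1$ and $m\ge1$ for which the following hold.

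(a) $|\lambda|\ge1/M$, and $|\lambda|+\sum_z\mu_z(a)\le M$ for all $a$.

(b) (Idling) For every $a\in A$ and $x\in S_\infty$ there is $a[x]\in A(x)$ such that $\mu_{kl}(a[x])=\mu_{kl}(a)$ whenever $k=0$ or $x_k>0$, and $r^j(a[x])\le r^j(a)$ for all $j$.

(c) For all $j,k,x$ we have $0\le r^j\le M$, $f^j(0)=0$ and
$$
0\le f^j(x+e_k)-f^j(x)\le M(1+|x|)^{m-1}.
$$
Moreover, $f^0(x)-f^0(y)\ge|x-y|^m$ for $y\le x$.

(d) (Subcriticality) $\delta>0$.

In particular, $c^j(x,a)\le2M(1+|x|)^m$ and $c^0(x,a)\ge|x|^m$.

**Remark 2.1** In an open multiclass network with preemption, an action is a set of classes containing at most one class from each station. Condition (d) then says that every station has load less than one. After scaling, (c) allows $f^0(x)=\sum_k\alpha_kx_k^m$ with all $\alpha_k>0$. Constraints may concern mean queue lengths, threshold probabilities or operating costs.

For $n\in\mathbb N$, let $S_n\subset S_\infty$ be any downward closed set such that
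$$
\{|x|\le n\}\subseteq S_n\subseteq\{|x|\le Mn\}.
$$
Taking $M\ge K$, this covers a common buffer, one buffer per station, and one buffer per class. A job whose arrival or move would lead out of $S_n$ is lost. That is, a transition to $x-e_k+e_l\notin S_n$ is replaced by one to $x-e_k$. This defines the generator $Q_n^a$, and we put $Q_\infty^a=Q^a$. The models are
$$
\mathcal M_n=\{S_n,\ (A(x),x\in S_n),\ Q_n,\ c^0,\ (c^j,d^j,1\le j\le p)\},\qquad n\in\overline{\mathbb N}.
$$

**Definition 2.1** A *policy* $\pi$ for $\mathcal M_n$ consists of an adapted $S_n$-valued jump process $X$ and a progressively measurable process $\pi_t$ of probabilities on $A(X_t)$, on some filtered probability space, such that
$$
F(X_t)-\int_0^t\sum_a\pi_s(a)Q_n^aF(X_s)\,ds
$$
is a martingale for every bounded $F$.

The controller may therefore simulate auxiliary processes. This produces no new expected costs. Indeed, the randomized Markov policy $E[\pi_t(a)\mid X_t=x]$ has the same state-action marginals, by uniqueness for the forward equation with bounded rates. Since rates and jumps are bounded, Dynkin's formula holds from any fixed state, at bounded stopping times, for functions of polynomial growth.

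Starting from the empty state, define
$$
J_n^j(\pi)=\limsup_{T\to\infty}\frac1T E\int_0^T\sum_a\pi_t(a)c^j(X_t,a)\,dt .
$$
A policy is *feasible* if $J_n^j(\pi)\le d^j$ for $1\le j\le p$. The optimal value $J_n^*$ is the infimum of $J_n^0$ over feasible policies.

**Assumption 2.2** (Slater condition) If $p\ge1$, there are $\theta>0$, $B<\infty$ and a policy $\pi$ such that $J_\infty^0(\pi)\le B$ and $J_\infty^j(\pi)\le d^j-\theta$ for $1\le j\le p$.

Put $\Lambda=1+B/\theta$. If $p=0$, put $\Lambda=1$ and $\theta=\infty$. Finally, let
$$
\sigma=\min_{v\in[1,M]^K}\max_{a\in A}\,(-v\cdot b(a)),\qquad
\kappa=\frac{\Lambda\sigma}{\delta},\qquad
\eta=\frac{\sigma}{\kappa^{m+2}}. \tag{2.1}
$$
We fix a minimizing $v$. Then
$$
v\cdot b(a)\ge-\sigma\ \text{ for all }a,\qquad \delta\le\sigma\le M,\qquad \kappa\ge1. \tag{2.2}
$$

The symbols $C,C_1,C_2,\dots$ denote constants that depend only on $K,m,M$ and the rates $\mu$. The value of $C$ may change between occurrences. These constants do not depend on $\lambda$, $d$, $\Lambda$, $n$ or the choice of $S_n$.

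## 3 Preliminary Results

Assumption 2.1 is in force throughout this section. We begin with three standard facts.

**Lemma 3.1** *Let $(X,\pi)$ be a policy for $\mathcal M_\infty$, with a possibly random initial state. Let $n\in\overline{\mathbb N}$, and let $y\in S_n$ satisfy $y\le X_0$. There is a policy for $\mathcal M_n$ whose state satisfies $Y_0=y$ and $Y_t\le X_t$. None of its cost rates exceeds that of $(X,\pi)$, and its $c^0$-rate is smaller by at least $|X_t-Y_t|^m$.*

**Proof** When $X$ has an arrival or a move from $k$ to $l$, let $Y$ copy it if $k=0$ or $Y_k>0$, losing the job if necessary. This preserves $Y\le X$. It amounts to using $a[Y_t]$ with probability $\pi_t(a)$. The cost comparisons follow from Assumption 2.1(b), (c). ∎

Let $\Gamma_n$ be the set of probabilities $\nu$ on $\{(x,a):x\in S_n,\ a\in A(x)\}$ such that
$$
\sum_{x,a}\nu(x,a)Q_n^aF(x)=0\quad\text{for all bounded }F. \tag{3.1}
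$$
Each $\nu\in\Gamma_n$ is a stationary law for the policy $\varphi(a|x)=\nu(x,a)/\nu(x)$, defined arbitrarily where $\nu(x)=0$. Consider the linear program
$$
\mathrm{LP}_n:\qquad L_n=\inf\{\nu(c^0):\ \nu\in\Gamma_n,\ \nu(c^j)\le d^j,\ 1\le j\le p\}.
$$

**Lemma 3.2** (i) *If $J_n^0(\pi)<\infty$, there is $\nu\in\Gamma_n$ such that, for every $f\ge0$, $\nu(f)$ is at most the upper long-run expected average of $f$ under $\pi$.*

(ii) *$L_n\le J_n^*$ and $L_\infty=J_\infty^*$. Whenever $L_n$ is finite, it is attained.*

**Proof** Since $c^0\ge|x|^m$, the expected occupation measures over $[0,T]$, normalized by $T$, are tight as $T\to\infty$. Any limit point satisfies (3.1) by Dynkin's formula. Fatou's lemma gives (i), and hence $L_n\le J_n^*$.

Applying Lemma 3.1 with $y=0$ to the stationary process of $\nu\in\Gamma_\infty$ gives $J_\infty^*\le L_\infty$. Tightness and Fatou's lemma also give attainment. ∎

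**Lemma 3.3** (i) *Some policy for $\mathcal M_\infty$ starting from $0$ satisfies $\sup_tE(1+|X_t|)^m\le C\delta^{-m}$.*

(ii) *For all $x$ and $k$, some policy starting from $x+e_k$ reaches $x$ at a time $\tau$ with*
$$
E\int_0^\tau(1+|X_t|)^m\,dt\le C\delta^{-K-m-1}(1+|x|)^m .
$$

**Proof** Choose $u$ with $b(u)\le-\delta\mathbf 1$. Using $a[Z_t]$ with probability $u(a)$ makes the state $Z$ a Jackson network. Let $Z'$ be the same network with additional arrivals of rate $\delta/2$ in every class. As in Lemma 3.1, we can couple them so that $Z_0\le Z_0'$ implies $Z\le Z'$.

Let $\alpha$, $s$ and $P$ be the external arrival rates, service rates and routing matrix of $Z'$. Then
$$
\alpha\ge\tfrac\delta2\mathbf 1,\qquad \alpha+sP\le s-\tfrac\delta2\mathbf 1 .
$$
Hence $s>0$, $sP\le(1-\delta/M)s$, and $\alpha(I-P)^{-1}\le s-\frac\delta2\mathbf 1$. Every node thus has load at most $1-\delta/(2M)$.

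By Jackson's theorem [9], the stationary law $\chi$ of $Z'$ is the product of the geometric laws with these loads. Therefore $\chi(0)\ge(\delta/2M)^K$ and $\chi((1+|x|)^m)\le C\delta^{-m}$. This proves (i).

Let $\tau$ be the hitting time of $0$. Decomposing into excursions from $0$ gives
$$
\chi(0)\,\alpha_k\,E_{e_k}\int_0^\tau(1+|Z_t'|)^m\,dt\le\chi((1+|x|)^m).
$$
For (ii), set the jobs of $x$ aside and take $X=x+Z$ with $Z_0=e_k$. ∎

In Lemmas 3.4–3.8 we also impose Assumption 2.2.

**Lemma 3.4** *There are $\omega\in\mathbb R_+^p$ with $1+|\omega|\le\Lambda$, a number $g\ge0$, and a nondecreasing function $h$ with $h(0)=0$ such that, for $\hat c=c^0+\sum_j\omega_jc^j$,*
$$
g=\min_{a\in A(x)}\{\hat c(x,a)+Q^ah(x)\},\qquad x\in S_\infty, \tag{3.2}
$$
$$
J_\infty^*+\omega\cdot d\le g\le C\Lambda\delta^{-m}, \tag{3.3}
$$
$$
h(x+e_k)-h(x)\le C\Lambda\delta^{-K-m-1}(1+|x|)^m. \tag{3.4}
$$

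**Proof** Let $L(d')$ be the value of $\mathrm{LP}_\infty$ with bounds $d'$. For $p\ge1$ this function is convex, nonincreasing, nonnegative, and at most $B$ on $\{d'\ge d-\theta\mathbf 1\}$. It therefore has a subgradient $-\omega\le0$ at $d$. The inequality $B\ge L(d-\theta\mathbf 1)\ge L(d)+\theta|\omega|$ bounds $\omega$. Taking $d'=(\nu(c^j))_j$ in the subgradient inequality gives
$$
\nu(\hat c)\ge J_\infty^*+\omega\cdot d\quad\text{for all }\nu\in\Gamma_\infty. \tag{3.5}
$$
This is trivial if $\nu(c^0)=\infty$. If $p=0$, it follows from Lemma 3.2.

Let $V_\alpha$ be the optimal $\alpha$-discounted $\hat c$-cost in $\mathcal M_\infty$. It is finite and satisfies the discounted optimality equation [5]
$$
\alpha V_\alpha(x)=\min_{a\in A(x)}\{\hat c(x,a)+Q^aV_\alpha(x)\}.
$$
It is nondecreasing by Lemma 3.1. By Lemma 3.3, $\alpha V_\alpha(0)\le C\Lambda\delta^{-m}$, and $V_\alpha$ satisfies (3.4). Along a sequence $\alpha\downarrow0$ we therefore have $\alpha V_\alpha(0)\to g$ and $V_\alpha-V_\alpha(0)\to h$ pointwise. All sums in the equation are finite, so (3.2) follows.

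Let $a^*(x)$ attain the minimum in (3.2). Since $h\ge0$, Dynkin's formula shows that the average $\hat c$-cost of $a^*$ is at most $g$. Lemma 3.2(i) and (3.5) complete the proof of (3.3). ∎

We keep the selector $a^*$ and define
$$
R_*=\kappa/\delta,\qquad R(x)=\big(\sigma h(x)+R_*^{m+1}\big)^{1/(m+1)}.
$$
By (2.2) and (3.3),
$$
R\ge R_*\ge1/M,\qquad g\le\sigma g/\delta\le CR_*^m. \tag{3.6}
$$

**Lemma 3.5** *For all $x$, we have $1+|x|\le C_1R(x)$.*

**Proof** By (3.6), we may assume $|x|>4Mg^{1/m}$. Run $a^*$ from $x$, and let $\tau$ be the first time at which $|X|^m\le g$. Put $T=|x|/(2\sigma)$. For $t\le T$, (2.2) gives
$$
M\,E|X_{t\wedge\tau}|\ge E\,v\cdot X_{t\wedge\tau}\ge|x|-\sigma t\ge|x|/2 .
$$
By (3.2), $h\ge0$ and Jensen's inequality,
$$
h(x)\ge\int_0^TE\big(|X_{t\wedge\tau}|^m-g\big)^+dt
\ge T\Big[\Big(\frac{|x|}{2M}\Big)^m-g\Big]
\ge\frac{|x|^{m+1}}{4\sigma(2M)^m}.\qquad∎
$$

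Estimate (3.4) loses a large power of $\delta$, because its proof waits for an entire network to empty. To improve it, we regard the extra jobs as a vector $D$ and work on them only while the optimal policy uses an action from a suitable set $B_D$. The next lemma selects these sets.

**Lemma 3.6** *For each $D\in S_\infty\setminus\{0\}$ one can choose $a_D\in A(D)$, $B_D\subseteq A$ and $w_D\in\Delta$ with the following properties.*

(i) *$w_D\cdot b(a)\le-\delta$ for $a\notin B_D$.*

(ii) *Given $a\in B_D$, let*
$$
D'=\begin{cases}
D+z&\text{with probability }\mu_z(a_D)/(2M),\text{ for each }z,\\
(D-z)^+&\text{with probability }\mu_z(a)/(2M),\text{ for each }z,\\
D&\text{otherwise.}
\end{cases}
$$
*There is a function $U$ with $U(0)=0$ and $U(e_k)\le C$ such that, for all $D\ne0$ and $a\in B_D$,*
$$
U(D)\ge e^{\|D\|/C},\qquad EU(D')\le(1-C^{-1})U(D).
$$

**Proof** *Step 1: workload vectors.* The polytopes
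$$
P_a=\{w\in\Delta:\ w\cdot\beta(a)=\min_{a'}w\cdot\beta(a')\},\qquad a\in A,
$$
cover $\Delta$ and do not depend on $\lambda$. Let $W$ be the finite set of their vertices. Choose $\gamma\in(0,1]$, depending only on $\mu$ and $K$, such that every positive number of the form $w\cdot(\beta(a)-\beta(a'))$ with $w\in W$ is at least $K\gamma$.

Draw an arc from $k$ to $l$ if $\mu_{kl}(a)>0$ for some $a$. Every class has a path to $0$. Otherwise the indicator $w$ of the classes without such a path would satisfy $w\cdot b(a)\ge0$ for all $a$, contrary to $\delta>0$.

Let $\ell_k\in[1,K]$ be the distance from $k$ to $0$, and put $\ell(D)=\sum_k\ell_kD_k$. Set $n_0=4K^2M/\gamma$.

*Step 2: large $D$.* Suppose $\ell(D)>n_0$, so that $\|D\|\ge4M/\gamma$. Choose $a_D$ to minimize $D\cdot\beta(a)$ over $A$. Deleting moves out of classes with $D_k=0$ cannot increase this quantity. By Assumption 2.1(b), we may therefore take $a_D\in A(D)$.

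By Carathéodory's theorem, $D/|D|$ is a convex combination of at most $K$ vertices of $P_{a_D}$. Let $w_D$ be a vertex with weight at least $1/K$, and put
$$
B_D=\{a:\ w_D\cdot b(a)>-\delta\}.
$$
Then (i) holds. Since $\min_aw_D\cdot b(a)\le-\delta$, no $a\in B_D$ minimizes $w_D\cdot\beta(a)$. Thus $w_D\cdot(\beta(a)-\beta(a_D))\ge K\gamma$. The other vertices contribute nonnegative amounts, so
$$
D\cdot(\beta(a)-\beta(a_D))\ge\gamma|D|,\qquad a\in B_D. \tag{3.7}
$$

For $\|\zeta\|\le\sqrt2$ we have
$$
\|(D+\zeta)^+\|\le\|D+\zeta\|\le\|D\|+\frac{D\cdot\zeta+1}{\|D\|}.
$$
Hence (3.7) gives $E\|D'\|-\|D\|\le-\gamma/(4M)$. Also $\big|\|D'\|-\|D\|\big|\le\sqrt2$.

Put $s=\gamma/(16M)$ and $U_1(D)=e^{s\|D\|}1_{\{D\ne0\}}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
EU_1(D')\le(1-2s^2)U_1(D). \tag{3.8}
$$

*Step 3: small $D$.* Suppose $0<\ell(D)\le n_0$. Take $B_D=A$ and any $w_D$. Choose $a_D\in A(D)$ that moves some job of $D$ one step closer to $0$ at a positive rate. Let $q$ be the least positive rate $\mu_z(a)$, divided by $2M$. Then $\ell(D')=\ell(D)-1$ with probability at least $q$.

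Put $U_2(D)=1-(q/2)^{\ell(D)}$ if $\ell(D)\le n_0$, and $U_2(D)=1$ otherwise. For small $D$,
$$
EU_2(D')\le1-q(q/2)^{\ell(D)-1}\le U_2(D)-(q/2)^{n_0},
\qquad EU_1(D')\le e^{s(n_0+2)} .
$$
For large $D$, we have $EU_2(D')\le U_2(D)$.

Let $U=U_1+e^{s(n_0+2)}(2/q)^{n_0}U_2$. Together with (3.8), these bounds give $EU(D')\le U(D)-2s^2U_1(D)$ in both cases. Since $U\le CU_1$, (ii) follows. ∎

We can now prove the gradient estimate.

**Lemma 3.7** *For all $x$ and $k$,*
$$
0\le h(x+e_k)-h(x)\le\frac{C\Lambda}{\delta}R(x)^m,
\qquad 0\le R(x+e_k)-R(x)\le C\kappa. \tag{3.9}
$$

**Proof** *Step 1: a coupling.* Construct a Markov process $(X,D)$ starting from $(x,e_k)$. Exogenous arrivals change $X$ and leave $D$ fixed. While $D\ne0$, the other transitions depend on $a=a^*(X)$ as follows.

- If $a\notin B_D$, then $X$ makes the moves of $a$, and $D$ stays fixed.
- If $a\in B_D$, then *events* occur at rate $2M$. At an event the pair becomes $(X,D+z)$ with probability $\mu_z(a_D)/(2M)$, becomes $(X+z,(D-z)^+)$ with probability $\mu_z(a)/(2M)$, and is otherwise unchanged.

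In both cases $X$ evolves under $a^*$.

Let $\Phi(y,D)=h(y+D)-h(y)$, and let $\mathcal G$ be the generator of the pair. Write $a'=a$ in the first case and $a'=a_D$ in the second. In either case $a'\in A(y+D)$. Since $y+z+(D-z)^+\ge y+D$ and $h$ is nondecreasing, (3.2) gives, for $D\ne0$,
$$
\begin{aligned}
\mathcal G\Phi(y,D)&\ge Q^{a'}h(y+D)-Q^ah(y)\\
&\ge\hat c(y,a)-\hat c(y+D,a')\ge-C\Lambda|D|^m(1+|y|)^{m-1}.
\end{aligned} \tag{3.10}
$$

Let $T_0=0$, and let $T_1,T_2,\dots$ be the event times. Once $D=0$, put $T_{i+1}=T_i$. Write $D_i$ and $R_i$ for the values of $D$ and $R(X)$ at $T_i$, and $E_i$ for conditional expectation at $T_i$.

Lemma 3.6(ii) applies whichever action of $B_D$ is in use just before an event. Hence $EU(D_i)\le C(1-C^{-1})^i$, and so
$$
E|D_i|^{(m+1)^2}\le Ce^{-i/C}. \tag{3.11}
$$

*Step 2: the time between events.* Suppose $D_i\ne0$. The expected time in $[T_i,T_{i+1})$ during which $a^*(X)\in B_{D_i}$ is at most $1/(2M)$. During that time, $w_{D_i}\cdot X$ has drift at most $M$. At all other times its drift is at most $-\delta$, by Lemma 3.6(i).

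This process is nonnegative. Dynkin's formula, monotone convergence and Lemma 3.5 therefore give
$$
E_i(T_{i+1}-T_i)\le\frac{|X_{T_i}|+1/2}{\delta}+\frac1{2M}\le\frac{CR_i}{\delta}. \tag{3.12}
$$

*Step 3: the growth of $X$.* Apply Dynkin's formula to (3.2), use Fatou's lemma, and multiply by $\sigma$. By (3.12) and (3.6),
$$
E_iR_{i+1}^{m+1}+\sigma E_i\int_{T_i}^{T_{i+1}}|X_t|^m\,dt
\le R_i^{m+1}+CR_*^mR_i\le(R_i+CR_*)^{m+1}. \tag{3.13}
$$
Minkowski's inequality now yields
$$
(ER_i^{m+1})^{1/(m+1)}\le R(x)+CiR_*\le C(i+1)R(x). \tag{3.14}
$$
We also have
$$
(1+|X_t|)^{m-1}\le R_i^{m-1}+(1+|X_t|)^m/R_i .
$$
Using (3.12), (3.13), $\sigma\ge\delta$ and $R_i\ge1/M$, we deduce
$$
E_i\int_{T_i}^{T_{i+1}}(1+|X_t|)^{m-1}dt\le\frac{CR_i^m}{\delta}. \tag{3.15}
$$

*Step 4: summation.* By (3.4) and Lemma 3.5,
$$
0\le\Phi(y,D)\le C'|D|^{m+1}R(y)^m,
$$
where $C'$ may depend on $\delta$ and $\Lambda$.

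Fix an integer $I$. Up to time $T_I$ we have $|D|\le I+1$. Moreover,
$$
\sup_tER(X_{t\wedge T_I})^{m+1}\le R(x)^{m+1}+\sigma g\,ET_I<\infty .
$$
Thus the values of $\Phi$ at the times $t\wedge T_I$ are uniformly integrable. Dynkin's formula, (3.10) and (3.15) give
$$
\Phi(x,e_k)\le\frac{C\Lambda}{\delta}\sum_{i<I}E\big[|D_i|^mR_i^m\big]+C'E\big[|D_I|^{m+1}R_I^m\big].
$$
By Hölder's inequality, (3.11) and (3.14),
$$
E\big[|D_i|^mR_i^m\big]\le E\big[|D_i|^{m+1}R_i^m\big]\le C(i+1)^me^{-i/C}R(x)^m .
$$
Letting $I\to\infty$ removes the term containing $C'$ and proves the estimate for $h$. The estimate for $R$ follows from
$$
(m+1)R(x)^m\,[R(x+e_k)-R(x)]\le\sigma[h(x+e_k)-h(x)].\qquad∎
$$

Next we construct the dual certificate.

**Lemma 3.8** *For each $n\in\mathbb N$ there is a bounded function $h_n$, constant on $\{|x|\ge n-1\}$, such that for all $x\in S_\infty$ and $a\in A(x)$,*
$$
\hat c(x,a)+Q^ah_n(x)\ge g-\varepsilon_n+\tfrac12|x|^m1_{\{|x|\ge n\}},
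\qquad \varepsilon_n:=C\Lambda\delta^{-m}e^{-\eta n/C}. \tag{3.16}
$$

**Proof** Let $t\in(0,1/\kappa]$ be chosen below, and put
$$
G(r)=\min\{1,e^{t(r-n/C_1)}\},\qquad
F(y)=\int_0^y\big[1-G\big((\sigma s)^{1/(m+1)}\big)\big]\,ds .
$$
The function $F$ is concave and nondecreasing. The function $H=R^{m+1}/\sigma$ differs from $h$ by a constant. Define $h_n=F(H)$. By Lemma 3.5, on $\{|x|\ge n-1\}$ we have $G(R)=1$, and $h_n$ is constant there.

Consider one transition from $x$, and let primes denote values at the new state. By (3.9), $|R'-R|\le C\kappa$. Also $\kappa=\delta R_*\le MR$, and $\log G$ is $t$-Lipschitz. Hence
$$
|H'-H|\le C\kappa R^m/\sigma,\qquad |G(R')-G(R)|\le Ct\kappa\,G(R).
$$
By concavity,
$$
F(H')-F(H)\ge(1-G(R'))(H'-H)\ge(1-G(R))(H'-H)-\frac{Ct\kappa^2}{\sigma}R^mG(R).
$$

Sum over transitions, and use $Q^aH\ge g-\hat c$. By (3.9), $R(x)\le C\kappa(\delta^{-1}+|x|)$. We obtain
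$$
\hat c+Q^ah_n-g\ge G(R)\Big[|x|^m-g-C_2\frac t\eta\big(\delta^{-m}+|x|^m\big)\Big],
$$
where $C_2\ge M$ does not depend on $t$. Choose $t=\eta/(4C_2)$. This is permissible because $\eta\kappa\le\sigma\le M$. By (3.3),
$$
\hat c+Q^ah_n-g\ge G(R)\big[\tfrac34|x|^m-C_3\Lambda\delta^{-m}\big].
$$

If $|x|^m\ge4C_3\Lambda\delta^{-m}$, the right side is at least $\frac12|x|^mG(R)$. Otherwise $R\le C\kappa\Lambda/\delta$, so $tR\le C\kappa^{-m}\le C$ and $G(R)\le Ce^{-tn/C_1}$. In both cases the right side is at least $\frac12|x|^mG(R)-\varepsilon_n$. This proves (3.16). ∎

The last lemma, in the spirit of [3], shows that no policy can have very light tails.

**Lemma 3.9** *Every $\nu\in\Gamma_\infty$ satisfies*
$$
\nu(|x|>r)\ge\tfrac12e^{-4M\sigma(Mr+1)},\qquad r\ge0 .
$$

**Proof** Put $t=4M\sigma$ and $s=Mr$. Let $\psi(y)=e^{ty}$ for $y\le s+1$, and continue $\psi$ along its tangent line. The function $F(x)=\psi(v\cdot x)$ has bounded increments. It therefore satisfies (3.1), by truncation and dominated convergence.

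By convexity and (2.2), $Q^aF\ge-\sigma te^{t(s+1)}$ everywhere. An exogenous arrival increases $v\cdot x$ by at least one. Keeping the second-order terms from these arrivals gives, for $v\cdot x\le s$,
$$
Q^aF(x)\ge e^{t\,v\cdot x}\Big(-\sigma t+\frac{t^2}{2M}\Big)\ge\sigma t .
$$
With $P=\nu(v\cdot x>s)$, (3.1) yields $1-P\le e^{t(s+1)}P$. Finally, $v\cdot x>s$ implies $|x|>r$. ∎

## 4 The Main Results

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, for every $n\in\mathbb N$,*
$$
C^{-1}\sigma^{-m}e^{-C\sigma n}\le J_\infty^*-J_n^*\le J_\infty^*-L_n\le C\Lambda\delta^{-m}e^{-\eta n/C}. \tag{4.1}
$$
*Moreover, every optimal solution $\nu$ of $\mathrm{LP}_n$ or of $\mathrm{LP}_\infty$ satisfies*
$$
\nu\big(|x|^m1_{\{|x|\ge n\}}\big)\le C\Lambda\delta^{-m}e^{-\eta n/C}. \tag{4.2}
$$
*Here $\sigma$ and $\eta$ are given by (2.1), and $C$ depends only on $K,m,M$ and $\mu$.*

**Proof** Let $\nu^*$ solve $\mathrm{LP}_\infty$, and apply Lemma 3.1 with $y=0$ to its stationary process. The resulting policy is feasible for $\mathcal M_n$. Its state satisfies $|Y_t|\le Mn$, so
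$$
J_\infty^*-J_n^*\ge\nu^*\big([(|x|-Mn)^+]^m\big)\ge\sigma^{-m}\nu^*(|x|>Mn+1/\sigma).
$$
Lemma 3.9 gives the first inequality of (4.1). The second is Lemma 3.2(ii). In particular, $L_n\le J_\infty^*$.

We claim that $Q_n^ah_n=Q^ah_n$ on $S_n$. If $|x|\le n-1$, no transition is modified. If $|x|\ge n$, every transition of either model stays in $\{|y|\ge n-1\}$, where $h_n$ is constant. This proves the claim.

Now let $\nu$ solve $\mathrm{LP}_n$ or $\mathrm{LP}_\infty$. Integrating (3.16), and using (3.1) and (3.3), gives
$$
\nu(c^0)+\omega\cdot d\ge\nu(\hat c)\ge J_\infty^*+\omega\cdot d-\varepsilon_n+\tfrac12\nu\big(|x|^m1_{\{|x|\ge n\}}\big).
$$
Dropping the last term gives $L_n\ge J_\infty^*-\varepsilon_n$. Using $\nu(c^0)\le J_\infty^*$ gives (4.2). ∎

We next identify a regime in which the two sides of (4.1) match. The *capacity region* is
$$
\mathcal C=\{\lambda\ge0:\ \lambda+\beta(u)\le0\text{ for some probability vector }u\}.
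$$
A point $\lambda^*\in\mathcal C$ is *maximal* if no other point of $\mathcal C$ dominates it. For an open multiclass network, this means that a job of any class has positive probability of visiting a station of load one. It holds, in particular, when all stations have load one.

**Theorem 4.2** *Suppose that $\beta(u_0)\le-\delta_0\mathbf 1$ for some $u_0$ and $\delta_0>0$, and that $\lambda^*$ is maximal in $\mathcal C$. Let $\lambda=\rho\lambda^*$, where $1/2\le\rho<1$. Suppose that Assumptions 2.1 and 2.2 hold with $m$ and $M$ fixed and $\Lambda$ bounded. The constraint levels may depend on $\rho$.*

*Then there is $C_*$, independent of $\rho$ and $n$, such that*
$$
C_*^{-1}\le(1-\rho)^mJ_\infty^*\le C_*
$$
*and*
$$
C_*^{-1}e^{-C_*(1-\rho)n}\le\frac{J_\infty^*-J_n^*}{J_\infty^*}\le C_*e^{-(1-\rho)n/C_*}.
$$
*Consequently, uniformly in $\rho$ and in sufficiently small $\varepsilon$, the least $n$ that gives relative error at most $\varepsilon$ is*
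$$
\Theta\Big(\frac{\log(1/\varepsilon)}{1-\rho}\Big).
$$

**Proof** Choose $u^*$ with $\lambda^*+\beta(u^*)\le0$. The mixture $\rho u^*+(1-\rho)u_0$ shows that $\delta\ge(1-\rho)\delta_0$.

The cone generated by the finitely many vectors $\lambda^*+\beta(a)$ is closed. By maximality, it is disjoint from $-\Delta$. Strict separation gives a vector $v^*$ with positive components such that $v^*\cdot(\lambda^*+\beta(a))\ge0$ for all $a$.

Scale $v^*$ and enlarge $M$, independently of $\rho$, so that $v^*\in[1,M]^K$. Then $\sigma\le(1-\rho)\,v^*\cdot\lambda^*$. Hence $\kappa$ is bounded, and $\delta$, $\sigma$ and $\eta$ all have order $1-\rho$.

Since $d\ge0$, (3.3) gives $J_\infty^*\le C\Lambda\delta^{-m}$. Lemma 3.9 with $r=1/\sigma$ gives $J_\infty^*\ge C^{-1}\sigma^{-m}$. The conclusions now follow from (4.1). ∎

**Remark 4.1** The bound on $\Lambda$ is automatic when there are no constraints. With constraints, it holds if $B$ and $\theta$ can both be taken of order $(1-\rho)^{-m}$.

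Without maximality, Theorem 4.1 still gives exponential convergence, with $\eta\ge M^{-m-1}(\delta/\Lambda)^{m+2}$. We have not determined the sharp dependence on the load in that case, or when $\Lambda$ is unbounded.

We turn to policies. Given $\nu\in\Gamma_n$ with $n<\infty$, define a policy $\pi^\nu$ for $\mathcal M_\infty$ that maintains a virtual state $Y\in S_n$. Initially the real state $X$ is $0$, and $Y$ has the state marginal of $\nu$. The policy alternates between two modes. A stabilizing fallback is also used in [11].

- *Tracking.* The state $Y$ evolves in $\mathcal M_n$ under the stationary policy $\varphi$ of $\nu$. The real network uses $a[X]$ with probability $\varphi(a|Y)$. The two are coupled as in Lemma 3.1, with $X$ as the smaller process. Thus the jobs of $Y-X$ are simulated.
- *Clearing.* When $Y$ loses a job, it is frozen. The real network is emptied by repeated use of Lemma 3.3(ii), and then tracking resumes.

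**Theorem 4.3** *Under Assumptions 2.1 and 2.2, let $0<\varepsilon\le\min\{1,\theta/2\}$ and*
$$
n\ge\frac C\eta\log\Big(2+\frac{\Lambda}{\delta\varepsilon}\Big), \tag{4.3}
$$
*with $C$ sufficiently large. Then $\mathrm{LP}_n$ with the bounds $d^j-\varepsilon/\Lambda$ has an optimal solution $\nu$. For any such solution, $\pi^\nu$ is feasible for $\mathcal M_\infty$ and*
$$
J_\infty^0(\pi^\nu)\le J_\infty^*+\varepsilon .
$$

**Proof** Put $\zeta=\varepsilon/\Lambda$. The tightened problem satisfies Assumption 2.2 with margin $\theta/2$, which at most doubles $\Lambda$. Theorem 4.1 therefore applies to it. Thus $\nu$ exists and satisfies (4.2), after a change of $C$. By convexity of the function $L(\cdot)$ from Lemma 3.4,
$$
\nu(c^0)\le L(d-\zeta\mathbf 1)\le J_\infty^*+(\Lambda-1)\zeta. \tag{4.4}
$$

During tracking we have $X\le Y$, so the real cost rates do not exceed the virtual ones. Measured in tracking time, $Y$ is stationary. It loses jobs at mean rate at most $M\nu(|x|\ge n)$.

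Each clearing starts with at most $Mn+1$ jobs. By Lemma 3.3(ii), each of its conditional expected costs is at most $Cn^{m+1}\delta^{-K-m-1}$. An interval $[0,T]$ of real time contains at most $T$ units of tracking time, and costs are nonnegative. Hence (4.2) gives
$$
J_\infty^j(\pi^\nu)\le\nu(c^j)+C\Lambda n\,\delta^{-K-2m-1}e^{-\eta n/C},\qquad0\le j\le p.
$$

Since $\eta^{-1}\le C(\Lambda/\delta)^{m+2}$, we have
$$
ne^{-\eta n/C}\le C(\Lambda/\delta)^{m+2}e^{-\eta n/(2C)}.
$$
Condition (4.3) therefore makes the additional cost at most $\zeta$. Feasibility follows from $\nu(c^j)\le d^j-\zeta$, and the bound on the objective follows from (4.4). ∎

**Remark 4.2** For $S_n=\{|x|\le n\}$, the program $\mathrm{LP}_n$ has at most $|A|(n+1)^K$ variables. Fix $K,m,M$ and $\mu$. Theorems 4.1 and 4.3 then obtain the optimal value to within $\varepsilon$, and an exactly feasible $\varepsilon$-optimal policy, from linear programs whose number of variables is polynomial in $1/\delta$, $\Lambda$ and $\log(1/\varepsilon)$. No polynomial dependence on $K$ is claimed.
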